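# How Many Agents Are Needed? A Limit Law, a Cutoff, and Undecidability for Lifted DecPOMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifted decentralised partially observable Markov decision problem (DecPOMDP) describes a multi-agent system without fixing its size, so one can ask whether some number of agents reaches a given expected utility. This paper analyses that query for finite horizons and observations that are independent given the state. We define linear models, which include count thresholds as well as normalised isomorphic models with independent partitions and rational log-weights. For these, we prove that (i) the optimal utility converges along residue classes of the number of agents, (ii) triply exponentially many agents always suffice, and are sometimes necessary, to come close to the best attainable utility, and (iii) the approximate query is NEXP-complete if the model's functions can be evaluated in exponential time. In contrast, the exact query is undecidable for normalised isomorphic models with one partition and horizon two. With two interacting partitions, even the approximate query is undecidable.

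## 1 INTRODUCTION

Decentralised partially observable Markov decision problems (DecPOMDPs) model teams that act on private observations for a common reward. In applications such as nanoscale medical systems, the agents are cheap copies of a few designs, and their number is itself a design decision. Braun et al. [2022] lift DecPOMDPs to partitions of indistinguishable agents. They point out that a lifted model supports a query that a ground model cannot express: how many agents are needed to reach a given expected utility? Answering it means reasoning about infinitely many ground models at once.

Braun et al. propose to solve one instance and scale up its policy. This works if optimal behaviour does not depend on the number of agents. Once transitions are normalised to probability distributions, however, it does depend on that number, even in their restrictive isomorphic models (Example 1). A single agent can tip a threshold, so divisibility matters. Moreover, the sensor noise of $N$ agents has order $N^{1/2}$, so a group of $N^{1/2}$ agents can be decisive, and the noise of that group makes room for a group of $N^{1/4}$ agents. It is therefore unclear whether large teams have any limiting behaviour, or when a search over team sizes may stop.

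This paper answers both questions for finite horizons and observations that are independent given the state. Its positive results concern *linear* models. These include models with count thresholds, and normalised isomorphic models with independent partitions and rational log-weights. We prove (i) a limit law, by which the optimal utility converges on each residue class of $N$ modulo a fixed period, (ii) a triply exponential cutoff for near-optimal utility, with a triply exponential lower bound, and (iii) NEXP-completeness of the approximate query, provided that the model's functions can be evaluated in exponential time. Searching over all team sizes thus lies in the same complexity class as planning for two agents. We also prove (iv) that for normalised isomorphic models, the query becomes undecidable if one drops either the approximation or the independence of partitions.

For a given $N$, policy counting makes lifted planning polynomial in $N$ when the other parameters are fixed [Karabulut and Braun, 2026], but it does not relate different values of $N$. Mean-field team theory obtains limits under convexity or continuity in the proportions of agents [Arabneydi and Aghdam, 2020, Sanjari and Yüksel, 2021, Sanjari et al., 2024]. Thresholds and isomorphic transitions do not satisfy such assumptions uniformly in $N$. Population control decides qualitative goals for all $N$ under one central controller [Bertrand et al., 2019, Gimbert et al., 2026]. Lomuscio and Pirovano [2022] give a partial procedure for verifying temporal properties of probabilistic swarms, a problem that is undecidable in general. Limit laws along residue classes are known in the logic of random graphs [Kolaitis and Kopparty, 2013]. We know of no earlier limit law, cutoff, or decidability result for the agent-number query. Borrowed techniques are credited where they are used.

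Section 2 fixes the model and the query. Section 3 proves the limit law and the cutoff, then the lower bound and the undecidability results, and ends with a discussion. Section 4 concludes.

## 2 BACKGROUND AND NOTATION

This section defines lifted DecPOMDPs with an open number of agents and lists the results we use. Logarithms have base 2. We write

$$\sigma(x)=\frac{2^x}{1+2^x},\qquad \varphi(x)=\sigma(x)(1-\sigma(x)).$$

The function $\varphi$ is even, strictly decreasing in $|x|$, and decays exponentially, with $\varphi(0)=1/4$ and $\varphi(1)=2/9$.

### 2.1 LIFTED DECPOMDPS

**Definition 1.** *A* lifted model *consists of*

- *a finite state set with a rational prior $P_0$, and a horizon $\tau$,*
- *$K$ partitions with disjoint finite action sets $A_k$, whose union is $A$,*
- *for each partition, a finite observation set and a rational sensor function $\Omega_k(o\mid s)$, and*
- *a transition function $T(s'\mid s,c)$ and a reward function $R(s,c)\in[-1,1]$, defined for all non-zero action histograms $c\in\mathbb N^A$.*

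*At step $t=0,\dots,\tau-1$, every agent of partition $k$ independently draws an observation from $\Omega_k(\cdot\mid s_t)$. It then acts by its local policy, which maps its observation history to an action. The histogram $c_t$ of all actions yields the reward $R(s_t,c_t)$ and the next state $s_{t+1}\sim T(\cdot\mid s_t,c_t)$.*

Agents observe before their first action. A dummy initial step converts this to the convention in which the first action is blind.

Let $\Pi$ be the set of local policies of all partitions. Following Karabulut and Braun [2026], we represent a joint policy by a histogram $n\in\mathbb N^\Pi$, which we call a *team*. Its size is $|n|=\sum_\pi n(\pi)$, and $U(n)$ is its expected total reward. For $N\ge1$, let

$$V(N)=\max_{|n|=N}U(n).$$

The maximum also chooses the partition sizes. Randomised policies are mixtures of teams and do not increase it.

**Definition 2.** *Given a model and a rational $U_{min}$, the* exact query *asks whether $V(N)\ge U_{min}$ for some $N$. Given also a rational $\epsilon>0$ in binary, the* approximate query *asks to distinguish this case from the case that $V(N)<U_{min}-\epsilon$ for all $N$.*

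In an *isomorphic* model [Braun et al., 2022], one table $\bar T$ is multiplied over all ways of picking one agent per partition:

$$T(s'\mid s,c)\propto\prod_{(a_1,\dots,a_K)}\bar T(s',s,a_1,\dots,a_K)^{c(a_1)\cdots c(a_K)}.\tag{1}$$

With *independent partitions*, it is multiplied over single agents:

$$T(s'\mid s,c)\propto\prod_{a\in A}\bar T(s',s,a)^{c(a)}.\tag{2}$$

The two forms agree for $K=1$. We always normalise over $s'$, so that the ground model is a DecPOMDP. The reward is a table $\bar R$ averaged over the same groundings. The model has *rational weights* if every state $s$ has a non-empty set of successors such that $\bar T$ is zero outside this set and proportional to $2^{w}$ on it, for a rational table $w$.

**Example 1.** Take one partition, one observation, two actions $a,a'$, and horizon 2. The initial state has four successors $(\zeta_1,\zeta_2)\in\{0,1\}^2$, with weight $\zeta_1+\zeta_2$ under $a$ and $-\zeta_1-\zeta_2$ under $a'$. A successor pays 1 if $\zeta_1\ne\zeta_2$. The utility is $2\varphi(c(a)-c(a'))$, so $V(N)=1/2$ for even $N$ and $V(N)=4/9$ for odd $N$. If all agents follow the same policy, the utility is below $2^{1-N}$.

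Lemma 3 and Corollary 3.1 of Braun et al. [2022] reduce each partition to one representative, by an argument about unnormalised products. The example shows that this reduction does not carry over to normalised models.

### 2.2 KNOWN RESULTS

Besides standard probability theory and linear programming, we use four facts.

- **(F1)** It is NEXP-hard to decide whether a two-agent DecPOMDP with rational tables and a unary horizon has value at least a given number [Bernstein et al., 2002].
- **(F2)** Let $W$ be an integer matrix with $r$ rows, each of $\ell_1$-norm at most $h$. Every non-negative integer solution of $Wx=0$ is a sum of such solutions of $\ell_1$-norm at most $(1+h)^r$ [Pottier, 1991].
- **(F3)** A non-negative integer combination of vectors in $\{-h,\dots,h\}^r$ is also such a combination of at most $2r\log(4rh)$ of these vectors [Eisenbrand and Shmonin, 2006].
- **(F4)** It is undecidable whether an integer polynomial has a root over $\mathbb Z$, and likewise over $\mathbb N$ [Matiyasevich, 1993].

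## 3 THE AGENT-NUMBER QUERY

We first identify a class of models in which large teams can be resized at almost no loss. We then show that the resulting bound has the right form, and that the query is undecidable without the approximation or outside the class.

### 3.1 LINEAR MODELS

**Definition 3.** *A lifted model is* linear *if there are affine forms $L_1,\dots,L_m$ on $\mathbb R^A$ with rational coefficients such that each $T(s'\mid s,c)$ and each $R(s,c)$ can be written as*

$$f\big(\sigma(L_1(c)),\dots,\sigma(L_m(c)),\,c/|c|\big),$$

*where $f:[0,1]^m\times[0,1]^A\to[-1,1]$ is $\Lambda$-Lipschitz in the $\ell_1$-norm. The* size *$\lambda$ of the model is the length of its encoding, with $\tau$ in unary and $\Lambda$ in binary. The model is* effective *if each $f$ can be evaluated to $j$ bits in time $2^{\mathrm{poly}(\lambda+j)}$.*

The forms act on absolute counts, so one agent can change the outcome by a constant, however large the team is. The following models are linear and effective.

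*Threshold models.* Here a Boolean circuit computes $T$ and $R$ from the state and from tests $L_j(c)\ge1$ with integer coefficients. The truth value of a test is $6\sigma(L_j(c))-3$, clipped to $[0,1]$. Multilinear interpolation in these values gives $f$.

*Isomorphic models with independent partitions and rational weights.* The reward is linear in $c/|c|$. For successors $s',s''$ of $s$, let $u_{s''}=\sigma\big(\sum_a(w(s'',s,a)-w(s',s,a))c(a)\big)$. Then

$$T(s'\mid s,c)=\Big(1+\sum_{s''\ne s'}\frac{u_{s''}}{1-u_{s''}}\Big)^{-1}.$$

The partial derivatives have absolute value $T^2/(1-u_{s''})^2\le1$.

Now fix a linear model. For a state sequence $\omega=(s_0,\dots,s_{\tau-1})$, let $\mathbb E_\omega$ denote expectation when the states are clamped to $\omega$. The agents are then independent, and

$$U(n)=\sum_\omega\mathbb E_\omega\Big[P_0(s_0)\prod_{t<\tau-1}T(s_{t+1}\mid s_t,c_t)\sum_{t<\tau}R(s_t,c_t)\Big].\tag{3}$$

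By Def. 3, the integrand is a function $\Phi_\omega$ of the numbers $\sigma(L_j(c_t))$ and the vectors $c_t/|n|$. It is bounded by $\tau$ and is $2\tau\Lambda$-Lipschitz.

For an index $\ell=(\omega,t,j)$ and a team $b$, let $\mu_\ell(b)$ and $v_\ell(b)$ be the mean and variance of $L_j(c_t)-L_j(0)$ under $\mathbb E_\omega$. Let $C_{\ell\ell'}(b)$ be the covariance for two indices with the same $\omega$, and let $\bar c_{\omega,t}(b)=\mathbb E_\omega c_t$. The vector $\mathrm{mom}(b)$ collects $\mu$, $C$, $\bar c$, and $|b|$. By independence, it is linear in $b$.

Choose an integer $D=2^{\mathrm{poly}(\lambda)}$ that bounds $\lambda$, $\Lambda$, $\log|\Pi|$, the coefficients of the forms, and the number of indices, and that makes $D\cdot\mathrm{mom}(b)$ integral for all $b$. Throughout, $\mathrm{poly}$ denotes a polynomial that does not depend on the model, and $\epsilon\in(0,1]$.

### 3.2 LIMIT LAW AND CUTOFF

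The proof shows that the utility of a team depends only on how the sizes of a few groups compare with each other and with each other's square roots. On a logarithmic scale these comparisons are linear constraints, which lets us resize the team.

We begin by splitting a team into a small part $e$ and a nearly Gaussian part $b$, an idea from the structure theorem of Daskalakis et al. [2015]. Let $\rho_{\ell\ell'}=C_{\ell\ell'}/\sqrt{v_\ell v_{\ell'}}$ be the correlations of $b$, set to 0 if a variance vanishes. Define

$$\tilde U(e,b)=\sum_\omega\mathbb E\,\Phi_\omega\Big(\big(\sigma(h_\ell+\mu_\ell(b)+\sqrt{v_\ell(b)}\,G_\ell)\big)_\ell,\ \big(\bar c_{\omega,t}(b)/|b|\big)_t\Big).\tag{4}$$

Here $h_\ell$ is the random value of $L_j$ on the step-$t$ histogram of $e$ alone, with states clamped to $\omega$. The vector $G$ is an independent centred Gaussian with covariance matrix $\rho$.

**Lemma 1.** *There are integers $\nu,H,N_1\le\mathrm{poly}(D/\epsilon)$ with the following properties. Call $b$* regular *if $|b|\ge N_1$ and each $v_\ell(b)$ is either 0 or at least $\nu$. Every team with at least $H+N_1$ agents has the form $e+b$ with $|e|\le H$ and $b$ regular. Every such pair satisfies $|U(e+b)-\tilde U(e,b)|\le\epsilon$.*

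*Proof.* Start with the whole team as $b$. While some $\ell$ has $0<v_\ell(b)<\nu$, move to $e$ all agents that contribute to $v_\ell(b)$. Each contributes at least $1/D$, and each $\ell$ is chosen at most once. Hence $|e|\le H:=D^2\nu$.

The expected $\ell_1$-distance between $c_t/|e+b|$ and $\bar c_{\omega,t}(b)/|b|$ is at most $|A|/\sqrt{|b|}+2H/|b|$. Once $\nu$ is fixed, a large enough $N_1$ therefore makes this replacement cost at most $\epsilon/2$ in Eq. (3).

Fix $\omega$ and condition on the actions of $e$. Indices with $v_\ell(b)=0$ now enter Eqs. (3) and (4) identically. For the other indices, let $Y_\ell$ be the standardised contribution of $b$. The corresponding arguments of $\Phi_\omega$ are $\sigma(\sqrt{v_\ell}(x_\ell-\theta_\ell))$ for constants $\theta_\ell$, with $x=Y$ in Eq. (3) and $x=G$ in Eq. (4). The contribution of one agent to $Y_\ell$ is bounded in absolute value by $\eta^4:=\mathrm{poly}(D)/\sqrt\nu$.

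Let $\psi:\mathbb R\to[0,1]$ be a fixed smooth function that is 0 below $-1$ and 1 above $1$. Let $\Psi$ be the multilinear function that agrees with $\Phi_\omega$ whenever the arguments under consideration lie in $\{0,1\}$. Put

$$F(x)=\Psi\big((\psi((x_\ell-\theta_\ell)/\eta))_\ell\big).$$

If $|x_\ell-\theta_\ell|\ge\eta$ for all $\ell$, then $F(x)$ is within $\mathrm{poly}(D)2^{-\eta\sqrt\nu}$ of the integrand. The opposite event has probability at most $\mathrm{poly}(D)\eta$ for $G$ and, by the Berry–Esseen theorem, also for $Y$.

Finally, apply Lindeberg's method: replace the agents' contributions one at a time by Gaussians with the same mean and covariance. The third derivatives of $F$ are at most $\mathrm{poly}(D)\eta^{-3}$. In each coordinate the variances sum to 1, so the third absolute moments sum to $O(\eta^4)$. Taylor's theorem gives $|\mathbb EF(Y)-\mathbb EF(G)|\le\mathrm{poly}(D)\eta$. For a suitable $\nu=\mathrm{poly}(D/\epsilon)$, these errors sum to at most $\epsilon/2$ over all $\omega$. $\square$

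The *profile* of $b$ consists of $\rho$, the vectors $\bar c_{\omega,t}/|b|$, and the triples

$$(\alpha_\ell,\beta_\ell,\gamma_\ell)=\frac{(1,\ \mu_\ell,\ \sqrt{v_\ell})}{1+|\mu_\ell|+\sqrt{v_\ell}}.$$

All entries lie in $[-1,1]$, whatever the size of $b$.

**Lemma 2.** *There is $\delta\ge1/\mathrm{poly}(D/\epsilon)$ such that $|\tilde U(e,b)-\tilde U(e,b')|\le\epsilon$ whenever $|e|\le H$ and the profiles of $b$ and $b'$ differ by at most $\delta$ in each entry.*

*Proof.* Fix $\omega$. Couple $G=\rho^{1/2}\xi$ and $G'=\rho'^{1/2}\xi$ through one standard Gaussian $\xi\in\mathbb R^{m\tau}$. In operator norm,

$$\|\rho^{1/2}-\rho'^{1/2}\|\le\|\rho-\rho'\|^{1/2}\le\sqrt{m\tau\delta}=:\eta^4.$$

We take $\delta$ so small that $\eta\le1/64$. Fix $\ell$ and drop it from the notation. With $W=\beta+\gamma G$ and $W'=\beta'+\gamma'G'$, we must compare $\sigma(h+W/\alpha)$ and $\sigma(h+W'/\alpha')$. We have $\mathbb E|W|\le1$ and $\mathbb E|W-W'|\le3\eta^4$.

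If $\alpha\ge\eta$, then $\alpha'\ge\eta/2$. Hence $\mathbb E|W/\alpha-W'/\alpha'|\le8\eta^2$, and $\sigma$ is 1-Lipschitz.

If $\alpha<\eta$, then $\alpha'<2\eta$, and either $\gamma\ge1/4$ or $|\beta|\ge1/2$. In both cases, the law of $W$ has density $O(1)$ on $[-1/4,1/4]$. So except with probability $O(\sqrt\eta)$, we have $|W|\ge2\sqrt\eta$ and $|W-W'|\le\sqrt\eta$. Then $W/\alpha$ and $W'/\alpha'$ have the same sign and absolute value at least $1/(2\sqrt\eta)$. The two values of $\sigma$ thus differ by at most $2^{|h|-1/(2\sqrt\eta)}$.

Since $|h|\le D(H+1)$ and $\Phi_\omega$ is Lipschitz, a small enough $\eta=1/\mathrm{poly}(D/\epsilon)$ proves the claim. $\square$

A mean $\mu_\ell(b)$ may be a small difference of huge numbers. The next lemma removes such cancellations by grouping agents into blocks.

**Lemma 3.** *There is an integer $\Delta=2^{\mathrm{poly}(D)}\ge D$ such that every non-empty team $b$ satisfies $\mathrm{mom}(b)=\sum_{r=1}^d y_r\,\mathrm{mom}(g_r)$, where*

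1. *$d\le\mathrm{poly}(D)$ and the $y_r$ are positive integers,*
2. *each* block *$g_r$ is a team with $1\le|g_r|\le\Delta$ that uses $\mathrm{poly}(D)$ policies, and*
3. *for each $\ell$, no two of the numbers $\mu_\ell(g_r)$ have opposite signs.*

*Proof.* Choose signs $\varsigma_\ell\in\{\pm1\}$ with $\varsigma_\ell\mu_\ell(b)\ge0$. Consider the equations $D\varsigma_\ell\mu_\ell(x)=z_\ell$ in a team $x$ and non-negative integers $z_\ell$. There are at most $D$ equations, each of $\ell_1$-norm at most $|\Pi|\,\mathrm{poly}(D)$, and $b$ gives a solution. By (F2), $b$ is a sum of teams of size $2^{\mathrm{poly}(D)}$ that obey the same signs.

Applying (F3) to their vectors $D\cdot\mathrm{mom}$ leaves $\mathrm{poly}(D)$ distinct blocks. Applying it to the agents within a block leaves $\mathrm{poly}(D)$ policies and preserves the moments of the block, including its size. $\square$

For $y\in[1,\infty)^d$, let $z(y)=(1,y_1,\dots,y_d,\sqrt{y_1},\dots,\sqrt{y_d})$. Call $y$ and $y'$ *$\eta$-similar* if each number $\min(1,z_i/z_j)$ changes by at most $\eta$ when $y$ is replaced by $y'$.

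**Lemma 4.** *For blocks as in Lemma 3 and $\eta$-similar $y,y'$, the profiles of $\sum_ry_rg_r$ and $\sum_ry'_rg_r$ differ by at most $\mathrm{poly}(\Delta)\eta$ in each entry.*

*Proof.* By property 3,

$$1+|\mu_\ell|+\sqrt{v_\ell}=1+\sum_ry_r|\mu_\ell(g_r)|+\Big(\sum_r(\sqrt{y_r})^2v_\ell(g_r)\Big)^{1/2}.$$

Let $I$ index the entries of $z(y)$ that occur here with a non-zero coefficient. Each of $\alpha_\ell,\beta_\ell,\gamma_\ell$ is a quotient of two functions of $(z_i)_{i\in I}$ that are homogeneous of degree one and $\mathrm{poly}(\Delta)$-Lipschitz. We may therefore replace each $z_i$ by

$$z_i/\max_{j\in I}z_j=\min_{j\in I}\min(1,z_i/z_j).$$

These numbers change by at most $\eta$. One of them is 1, so the denominator is at least $1/D$. Hence the quotient changes by at most $\mathrm{poly}(\Delta)\eta$.

The same argument applies to $\bar c_{\omega,t}/|b|$. It also applies to $\sqrt{y_r}/\sqrt{v_\ell}$ whenever $v_\ell(g_r)>0$, and this quotient is at most $\sqrt D$. The claim for the correlations then follows from

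$$\rho_{\ell\ell'}=\sum_rC_{\ell\ell'}(g_r)\frac{\sqrt{y_r}}{\sqrt{v_\ell}}\frac{\sqrt{y_r}}{\sqrt{v_{\ell'}}},$$

where the sum runs over the blocks with $v_\ell(g_r)v_{\ell'}(g_r)>0$. $\square$

We can now resize a large team, both upwards and downwards.

**Lemma 5.** *There is an integer $N_2\le(2/\epsilon)^{2^{\mathrm{poly}(D)}}$ such that every team $n$ with $|n|\ge N_2$ has a period $p\le\Delta$ with the following property. For every $N'\ge N_2$ with $N'\equiv|n|\pmod p$, some team $n'$ of size $N'$ satisfies $|U(n')-U(n)|\le3\epsilon$.*

*Proof.* Let $B=\lceil k\log(\Delta/\epsilon)\rceil$ for a sufficiently large absolute constant $k$. With $\bar d$ the bound on $d$ from Lemma 3, set

$$B^*=\bar d\,3^{\bar d}B,\qquad N_2=H+N_1+\bar d\Delta2^{B^*}.$$

Split $n=e+b$ by Lemma 1 and decompose $b$ by Lemma 3. Put $u_r=\log y_r$.

Each logarithm $\log(z_i/z_j)$ is a linear form $\chi(u)$ with at most two non-zero coefficients, which lie in $\{\pm1,\pm\frac12\}$. These forms come in pairs $\pm\chi$. Let $\mathcal Q$ be the polyhedron of all $u'\ge0$ with

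$$\chi(u')=\chi(u)\ \text{ if }|\chi(u)|\le B,\qquad\chi(u')\ge B\ \text{ if }\chi(u)>B.$$

It contains $u$ and contains no line. After doubling, its constraints have integer rows of Euclidean norm below 3 and right-hand sides bounded by $2B$. By Cramer's rule and Hadamard's inequality, all coordinates of its vertices are at most $B^*$.

Since $|n|\ge N_2$, some $u_r$ exceeds $B^*$. So $\mathcal Q$ is unbounded and has a rational recession direction $\kappa\ge0$. Scale and renumber so that $\kappa_1=\max_r\kappa_r=1$. For a vertex $u^0$ and real $X\ge1$, define

$$y_r(X)=2^{u^0_r}X^{\kappa_r}.\tag{5}$$

Then $\log y(X)\in\mathcal Q$, so $y(X)$ is $2^{-B}$-similar to $y$. Call $r$ *small* if $y_r\le2^B$. For small $r$ we have $y_r(X)=y_r$, and otherwise $y_r(X)\ge2^B$. In particular, index 1 is not small. Set $p=|g_1|$.

The size $|e|+\sum_ry_r(X)|g_r|$ is below $N_2$ at $X=1$, and it is continuous and unbounded in $X$. Choose $X$ so that it equals $N'$. For $r\ge2$, round $y_r(X)$ down to the nearest integer $y'_r\equiv y_r\pmod p$. Define $y'_1$ by

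$$|e|+\sum_ry'_r|g_r|=N'.$$

Since $N'\equiv|n|\pmod p$, the number $y'_1$ is an integer. The rounding leaves small entries unchanged and moves the others by at most $d\Delta$. Hence $y'$ is positive and $O(d\Delta2^{-B})$-similar to $y$.

The team $b'=\sum_ry'_rg_r$ is regular. Indeed, $|b'|\ge N_2-H\ge N_1$. If a block that is not small contributes to $v_\ell$, then $v_\ell(b')\ge2^{B-1}/D\ge\nu$. Otherwise $v_\ell(b')=v_\ell(b)$.

By Lemma 4 and the choice of $B$, the profiles of $b$ and $b'$ differ by at most $\delta$. Lemma 2 and two applications of Lemma 1 prove the claim for $n'=e+b'$. $\square$

This yields the first main result.

**Theorem 1.** *For every linear model of size $\lambda$, there are a period $q$, limits $V_0,\dots,V_{q-1}$, and an exponent $E\le2^{2^{\mathrm{poly}(\lambda)}}$ such that the following hold for every $\epsilon\in(0,1]$ and $N_0=(2/\epsilon)^E$.*

1. Limit law: *$|V(N)-V_{N\bmod q}|\le\epsilon$ for all $N\ge N_0$.*
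2. Cutoff: *$\max_{N\le N_0}V(N)\ge\sup_NV(N)-\epsilon$.*
3. Structure: *Each residue class modulo $q$ has fixed teams $e,g_1,\dots,g_d$ and rational exponents $\kappa_r\in[0,1]$ such that, for every $N\ge N_0$ in the class, some team $e+\sum_ry_rg_r$ with $y_r=\Theta(N^{\kappa_r})$ has size $N$ and utility at least $V(N)-\epsilon$.*

*Proof.* Let $q=\mathrm{lcm}(1,\dots,\Delta)$, which does not depend on $\epsilon$. Apply Lemma 5 with $\epsilon/6$, and choose $E$ so that $N_0\ge N_2+\Delta$ for all $\epsilon$.

If $N,N'\ge N_2$ are congruent modulo $q$, resizing optimal teams in both directions gives $|V(N)-V(N')|\le\epsilon/2$. So $V$ is a Cauchy sequence on each residue class, and part 1 follows.

Every team with at least $N_2$ agents can be resized into $[N_2,N_2+\Delta]$, which proves part 2.

For part 3, resize one optimal team whose size is at least $N_2$ and lies in the class. Equation (5) gives the multiplicities, with $X=\Theta(N)$. Resizing loses at most $\epsilon/2$, and $V$ varies by at most $\epsilon/2$. $\square$

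The cutoff has doubly exponentially many digits, so an exponential-time machine cannot even write it down. However, Lemma 4 shows that the leading digits of the block multiplicities are enough.

**Theorem 2.** *The approximate query for effective linear models is in NEXP. It is NEXP-hard already for threshold models with two partitions.*

*Proof.* We use the preceding results with accuracy $\epsilon'=\epsilon/10$. In a positive instance, some team $n$ with $|n|\le N_0$ has $U(n)\ge U_{min}-\epsilon'$.

If $|n|<H+N_1$, the verifier guesses $n$. For each $\omega$, it computes the joint law of $c_0,\dots,c_{\tau-1}$ by adding one agent at a time. This law has at most $(|n|+1)^{\tau|A|}$ atoms, so Eq. (3) can be evaluated to within $\epsilon'$ in exponential time.

Otherwise, take $e$, the blocks, and $y$ from Lemmas 1 and 3. Obtain $y'_r$ by setting all but the leading $B$ binary digits of $y_r$ to zero. Then $y'$ is $O(2^{-B})$-similar to $y$. As in Lemma 5, the team $b'=\sum_ry'_rg_r$ is regular, and $\tilde U(e,b')\ge U_{min}-3\epsilon'$. In floating-point notation, $y'$ has exponential length, and so have $e$ and the blocks.

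The verifier guesses these objects. It checks $|e|\le H$, properties 1–3 of Lemma 3, and regularity. For the last check, it may cap all multiplicities at $2^B$. It then approximates the numbers $\min(1,z_i/z_j)$, and from them the profile, as in Lemma 4.

By the proof of Lemma 2, raising each $\alpha_\ell$ to at least $\delta$ changes $\tilde U$ by at most $\epsilon'$. Afterwards, the integrand of Eq. (4) is $\mathrm{poly}(D/\epsilon)$-Lipschitz in $\xi\in\mathbb R^{m\tau}$. The law of $h$ is computed as above, and a grid with $\mathrm{poly}(D/\epsilon)^{m\tau}$ points evaluates the integral to within $\epsilon'$. All of this takes exponential time.

The verifier accepts if its estimate is at least $U_{min}-5\epsilon'$. Every positive instance has an accepting guess. Every accepting guess describes a team of utility at least $U_{min}-8\epsilon'$.

For hardness, take a two-agent instance from (F1) and rescale its rewards to $[0,1]$. Store the last joint observation in the state, which makes the sensors deterministic. Make each agent a partition, and pay $-1$ at every step unless both partitions have exactly one agent. If they do, the tests $c(a)\ge1$ identify the joint action. The utilities of the original joint policies and the target have a common denominator with polynomially many bits. Take $\epsilon$ to be half its reciprocal. $\square$

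### 3.3 A TRIPLY EXPONENTIAL LOWER BOUND

The remaining constructions use isomorphic transitions to test forms.

**Lemma 6.** *Let $L_1,\dots,L_m$ be affine forms with integer coefficients. One transition of the form (2) with integer weights can draw independent bits $\zeta_j$ with $P(\zeta_j=1)=\sigma(L_j(c))$. For the form (1) with $K=2$, the same holds if each $L_j$ is an integer bilinear form in the two partition histograms plus an integer.*

*Proof.* Write $L_j(c)=\theta_j+\sum_aw_j(a)c(a)$. For each $\zeta\in\{0,1\}^m$, create $2^{\sum_j(\zeta_j\theta_j+|\theta_j|)}$ successors labelled $\zeta$, each with weight $\sum_j\zeta_jw_j(a)$ under action $a$. The probability of label $\zeta$ is proportional to $\prod_j2^{\zeta_jL_j(c)}$, as required. In the bilinear case, use pairs of actions in place of $a$. $\square$

Consequently, every rational polynomial in the $\sigma(L_j(c))$ is, up to a positive factor, the expected reward of the next state. To see this, repeat forms until the polynomial is multilinear, and pay its value at $\zeta$.

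The next proof questions two partitions separately, as Bernstein et al. [2002] do with two agents. Its last step adapts the chain-rule argument of Regev [2013].

**Theorem 3.** *For every $k$, there is a model of size $\mathrm{poly}(k)$ with two partitions, three actions each, and binary observations such that $V(N)>0.99$ for all large $N$, but $V(N)<0.98$ unless*

$$\log\log(N+2)\ge\exp(k/32)-1.$$

*The model can be chosen to be a threshold model, or to be isomorphic with independent partitions and integer weights.*

*Proof.* The environment secretly and uniformly picks a position $j\le k$ and declares one partition *high* and the other *low*. During the first $k$ steps, it shows each partition a $k$-bit string, one bit per step and without noise. The two strings share a uniform prefix of length $j-1$. At position $j$, the high partition sees 1 and the low partition sees 0. All later bits are independent and uniform. This requires $O(k^2)$ states.

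In the last step, one of three hidden modes is chosen uniformly: all agents see 0, all agents see 1, or each agent sees a private fair coin. Each agent then votes $-1$, $0$, or $1$. Let $Y$ be the vote total of the high partition, and let $Z$ be the number of non-zero votes in the low partition. In the two common modes, the team wins if $Y=0$. In the private mode, it wins if $|Y|>4(Z+1)$. Winning pays 1, and all other rewards are 0.

*Large teams win.* Read strings as integers, so that the high string is the larger one. For an integer $z$, give each partition and each string $x$ a group of $2z^{3^x}$ agents that abstain unless they see $x$. Half of the group votes $(-1)^o$ on the last observation $o$, and the other half votes the opposite. Then $Y=0$ in the common modes.

In the private mode with high string $x$, the total $Y$ is a simple random walk with $2z^{3^x}$ steps, while $Z\le2z^{3^{x-1}}$. The team loses with probability $O(z^{-1/2})$. Additional agents can abstain, so $V(N)\to1$.

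*Winning teams are large.* Suppose that a team of size $N$ has utility at least $31/32$. Let $a(i,x)\le N$ be the expected number of non-zero votes of partition $i$ on string $x$ in the private mode. Call $\lfloor\log\log(a(i,x)+2)\rfloor$ the *level* of $(i,x)$.

Condition on the high partition and both strings. Write $a_h$ and $a_l$ for the two expectations, and suppose that the high level is at most the low level. Then $a_h<(a_l+2)^2\le4(a_l+1)^2$.

If $Y\ne0$ in a common mode, the team loses with probability at least $1/3$. Otherwise $Y$ has mean 0 in the private mode, because this mean is the average of its values in the common modes. Its variance is at most $a_h$. By Chebyshev's inequality, $|Y|\le4(a_l+1)$ with probability at least $3/4$. The count $Z$ is independent of $Y$ and is a constant plus a sum of fair coins, so $Z\ge a_l$ with probability at least $1/2$. In either case, the team loses with probability at least $1/8$.

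It follows that the high level exceeds the low level with probability at least $3/4$.

Let $X$ be a uniform $k$-bit string. For a prefix $w$, let $d_i(w)$ be the total variation distance between the laws of the level of $(i,X)$ given that $X$ starts with $w1$ and given that it starts with $w0$. If partition $i$ is high, replacing its $j$-th bit by 0 changes the probability that it has the higher level by at most $d_i(w)$. After this replacement, the strings are independent of which partition is high, so the high partition has the strictly higher level with probability at most $1/2$. Therefore

$$\tfrac34\le\tfrac12+\tfrac12\,\mathbb E_{j,w}[d_1(w)+d_2(w)],$$

and $\mathbb E\,d_i\ge1/4$ for some $i$.

By Pinsker's inequality, the mutual information between the level of $(i,X)$ and the bit $X_j$, given the prefix $w$, is at least $d_i(w)^2/2$ nats. By the chain rule and Jensen's inequality, the level has entropy at least $k/32$ nats. It thus takes at least $\exp(k/32)$ values, all of them integers between 0 and $\log\log(N+2)$. This proves the claim for a threshold model.

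For the isomorphic version, note that all transitions so far are uniform over their successors, so they have the form (2) with weight 0. The winning condition uses four tests of the form $L\ge1$. Add one step, and use Lemma 6 to replace each test by a bit with probability $\sigma(20L-10)$. This changes every utility by at most $4\cdot2^{-10}$. $\square$

### 3.4 UNDECIDABILITY

Isomorphic transitions respond to a count $z$ only through exponentials such as $2^z$. Sensor noise nevertheless gives access to $z$ itself, through the square root in the central limit theorem. Let $Y_z$ be the difference of two independent $\mathrm{Bin}(z,1/2)$ variables, and let $\Gamma(z)=\mathbb E\,\varphi(Y_z)$.

**Lemma 7.** *The function $\Gamma$ is positive and strictly decreasing. There are constants $a>0$, $a'$, and $C$ such that $|\Gamma(z)^{-2}-az-a'|\le C\,\Gamma(z)^2$ for all $z\in\mathbb N$.*

*Proof.* We have $P(Y_z=y)=4^{-z}\binom{2z}{z+y}$. The function $\varphi$ on $\mathbb Z$ is a positive combination of the indicators of $|y|\le r$ for $r\ge0$. Moreover,

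$$P(|Y_{z+1}|\le r)-P(|Y_z|\le r)=\tfrac12\big(P(Y_z=r+1)-P(Y_z=r)\big)\le0,$$

with strict inequality at $r=0$. This proves monotonicity.

For $z\ge1$ and $|y|\le z$,

$$\frac{P(Y_z=y)}{P(Y_z=0)}=\prod_{i=1}^{|y|}\Big(1-\frac{2i-1}{z+i}\Big)=1-\frac{y^2}{z}+O\Big(\frac{y^4}{z^2}\Big).$$

The estimate also holds for $|y|>z$, where the ratio is 0. By Stirling's formula, $P(Y_z=0)=(\pi z)^{-1/2}(1-\frac1{8z}+O(z^{-2}))$. Summing against the exponentially decaying $\varphi$ gives

$$\Gamma(z)=k_0z^{-1/2}\big(1+k_1/z+O(z^{-2})\big)$$

with constants $k_0>0$ and $k_1$. Hence $\Gamma(z)^{-2}=az+a'+O(1/z)$. The claim follows because $\Gamma(z)^2=\Theta(1/(z+1))$. $\square$

**Lemma 8.** *From $Q\in\mathbb Z[x_1,\dots,x_d]$, one can compute an integer polynomial $F$ such that $Q$ has an integer root if and only if $F(\Gamma(z_0),\dots,\Gamma(z_{d+1}))\ge0$ for some $z\in\mathbb N^{d+2}$ with $z_{d+1}=z_0+1$.*

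*Proof.* For such $z$ and $1\le i\le d$, put $x_i=z_i-z_0$ and

$$\eta=\sum_{j=0}^d\Gamma(z_j)^2,\qquad J=\Gamma(z_{d+1})^{-2}-\Gamma(z_0)^{-2},\qquad X_i=\frac{\Gamma(z_i)^{-2}-\Gamma(z_0)^{-2}}{J}.$$

Lemma 7 gives $J>0$, $|J-a|\le2C\eta$, and $|JX_i-ax_i|\le2C\eta$. Therefore

$$|x_i-X_i|\le(2C/a)\,\eta\,(1+|X_i|).$$

Here $\eta\le d+1$, and $2C/a$ is bounded by a fixed integer. By the mean value theorem, we can compute an integer $C_Q$ such that $|Q(x)-Q(X)|\le C_Q\,\eta\,(1+\|X\|^2)^{\deg Q}$ for all $z$. Consider the inequality

$$Q(X)^2+C_Q\,\eta\,(1+\|X\|^2)^{\deg Q}\le\tfrac14.\tag{6}$$

It implies $|Q(x)|\le\frac12+\frac14$, and thus $Q(x)=0$. Conversely, let $x$ be a root and set $z_i=z_0+x_i$. As $z_0\to\infty$, we have $\eta\to0$ and $X\to x$, so Eq. (6) eventually holds.

All denominators in Eq. (6) are products of the positive numbers $\Gamma(z_i)$ and $\Gamma(z_0)^2-\Gamma(z_{d+1})^2$. Clearing them gives $F$. $\square$

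**Theorem 4.** *The exact query is undecidable for normalised isomorphic models with one partition, integer weights, two observations, horizon 2, rewards that depend only on the state, and $U_{min}=0$.*

*Proof.* Take $F$ from Lemma 8, and scale it so that the absolute values of its coefficients sum to at most 1. Let $p=\max(1,\deg F)$. For each variable $z_i$, create $2p$ *classes* $(i,r,\pm)$ with $r\le p$. An action names a class and reports a bit.

Let $Y_{i,r}$ be the number of agents that report 1 in class $(i,r,+)$ minus the number that do so in class $(i,r,-)$. Obtain $\hat F$ from $F$ by replacing, in each monomial, the $j$-th power of the $i$-th variable with $\prod_{r\le j}\varphi(Y_{i,r})$. Then $|\hat F|\le1$.

The *size constraints* say that all classes of a variable have the same size, and that the classes of $z_{d+1}$ have one agent more than those of $z_0$. Each constraint has the form $L(c)=0$ for an integer affine form $L$. Put $\mathrm{pen}(L)=19(1-4\varphi(L))$. This is 0 at $L=0$ and at least $19/9$ at every other integer.

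There are three equally likely initial states.

- In the two states $o\in\{0,1\}$, all agents observe $o$. The payoff is $-\mathrm{pen}(L)$, where $L$ counts the agents that report $1-o$.
- In the third state, each agent observes a private fair coin. The payoff is $\hat F$ minus the penalties of all size constraints.

By Lemma 6, these payoffs are the expected state rewards at the second step, up to a common positive factor. The first step pays nothing.

Consider a team with non-negative utility. Every agent reports its observation truthfully, since otherwise a penalty of at least $19/9$ outweighs $\hat F$.

Suppose that the class of some agent depends on its coin, and fix all other coins. At most one value of its coin satisfies the size constraints, because leaving a class makes that class smaller than the other classes of its variable. The expected penalty in the third state is then at least $19/18>1$, a contradiction. So the class sizes are constant, and for the same reason they satisfy the constraints.

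Let $z_i$ be the common size of the classes of variable $i$. The $Y_{i,r}$ are independent copies of $Y_{z_i}$. The utility is therefore a positive multiple of $F(\Gamma(z_0),\dots,\Gamma(z_{d+1}))$. Conversely, every $z$ with $z_{d+1}=z_0+1$ arises from a truthful team that satisfies the constraints. Lemma 8 and (F4) complete the proof. $\square$

As the target is 0, the theorem also holds if rewards are summed over agents, as in Braun et al. [2022].

**Corollary 4.1.** *For the models of Theorem 4, no computable function of the model bounds the least $N$ with $V(N)\ge0$ whenever such an $N$ exists.*

*Proof.* Each $V(N)$ is a rational number that can be computed exactly, so such a bound would decide the query. $\square$

The models of Theorem 4 are linear, so their approximate query is decidable. That changes when partitions interact.

**Theorem 5.** *Consider normalised isomorphic models of the form (1) with two partitions, integer weights, one observation, horizon 2, and state rewards in $\{0,1\}$. No algorithm distinguishes the case that $V(N)\ge0.99$ for some $N$ from the case that $V(N)\le0.01$ for all $N$.*

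*Proof.* By (F4) and the introduction of auxiliary variables, it is undecidable whether a system of equations $x_i=1$, $x_i+x_j=x_k$, and $x_ix_j=x_k$ has a solution in $\mathbb N^d$. Give each partition the actions $0,\dots,d$, with counts $x_i$ in the first partition and $x'_i$ in the second. Take the forms

$$x_0x'_0-1\qquad\text{and}\qquad x_ix'_0-x_0x'_i\quad(1\le i\le d).$$

For the three kinds of equation, add $(x_i-x_0)x'_0$, $(x_i+x_j-x_k)x'_0$, and $x_ix'_j-x_kx'_0$, respectively. All forms vanish exactly when $x_0=x'_0=1$, $x=x'$, and $x$ solves the system.

Let $m$ be the number of forms, and choose $p$ with $2m2^{-p}\le0.01$. For each form $L$, use Lemma 6 to draw two bits with probabilities $\sigma(p\pm2pL)$. Pay 1 if all bits are 1. If all forms vanish, the utility is at least $1-2m2^{-p}$. Otherwise it is at most $2^{-p}$. $\square$

### 3.5 DISCUSSION

This part considers the assumptions and what the results mean for the design of teams.

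**Independent Partitions** In the analysis of Braun et al. [2022], independence between partitions only turns the small exponent $K$ into a factor. For the agent-number query, it is decisive. With rational weights, the approximate query is in NEXP under Eq. (2) and undecidable under Eq. (1).

**Rational Weights** Rationality cannot be dropped from Theorem 1. Multiply the weights of $a'$ in Example 1 by $\sqrt2$. Then $V(N)=2\varphi(x_N)$, where $x_N$ is the distance from $N$ to $(1+\sqrt2)\mathbb Z$. By equidistribution, this sequence converges on no residue class.

**Connection to Mean-field Limits** A mean-field policy records only the groups of size $\Theta(N)$. Theorem 1 supplements them with groups of size $\Theta(N^\kappa)$ for $\kappa<1$. Many scales can be necessary: in the models of Theorem 3, every near-optimal team has expected vote counts on exponentially many levels of the $\log\log$ scale.

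**From One Team to All Sizes** Part 3 of Theorem 1 recovers, for linear models and up to $\epsilon$, the aim of planning once and then scaling up. The unit that is copied is a block of agents with different policies. Blocks grow at different rates, and each residue class has its own design. The bounds are worst-case statements and do not by themselves yield a practical solver.

## 4 CONCLUSION & FUTURE WORK

This paper analyses the query for the number of agents in finite-horizon lifted DecPOMDPs with conditionally independent observations. In linear models, the optimal utility converges along residue classes, and the number of agents needed for near-optimal utility is triply exponential in the worst case. For effective linear models, the approximate query is nevertheless NEXP-complete. For normalised isomorphic models, the exact query is undecidable with one partition, and the approximate query is undecidable with two interacting partitions.

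Several questions remain open. Tables with arbitrary rational entries have irrational log-weights, and we do not know whether their approximate query is decidable for independent partitions. Agents that observe randomly chosen peers fall outside our proof, because their moments are no longer linear in the team. Finally, applications would benefit from structural conditions that guarantee a small cutoff.
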